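# Algorithmic Aspects of Gaussian Games: Nash Equilibria for Every Mixture of Potential and Zero-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Every game is the sum of a potential game and a zero-sum game. Kearns and Shi (2025) found such a decomposition in a model of competitive trading, and asked how equilibrium computation changes as weight moves between the two parts. We show that for Gaussian games with many players, no mixture is hard to approximate. Take any Gaussian distribution on $n$-player, $m$-action games that has bounded variance and ignores the names of players and actions. For fixed $m$ and $\varepsilon$, a single algorithm finds, with high probability, a mixed profile of average regret at most $\varepsilon$, using polynomial time and polynomially many payoff queries. In the worst case this task needs $2^{\Omega(n)}$ queries. When the interactions have bounded order and fixed weights, we obtain regret at most $\varepsilon$ for every player. Both results follow from an algorithmic Brouwer theorem for exchangeable Gaussian polynomial systems. Morse theory shows that the fixed points of such systems are approached by a densely branching tree, and concentration of measure lets an algorithm imitate a path down the tree without finding it.

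## 1 Introduction

Approximate Nash equilibria of games with many players are hard to find. With $n$ players and two actions each, $2^{\Omega(n)}$ payoff queries are needed even to make most players nearly best respond (Rubinstein, 2016). Efficient algorithms therefore rest on special structure, most often a potential function or pairwise zero-sum payoffs.

Kearns and Shi (2025) study a trading game that lies between these two structures. It is a weighted sum of a potential game and a constant-sum game, with weights set by the ratio of permanent to temporary market impact. Best responses can cycle in the mixture, and they compute coarse correlated equilibria instead of Nash equilibria. They close by noting that every game has such a decomposition, and ask how equilibrium computation evolves as the weights shift.

In the worst case the weights say little, since rescaling the two parts writes a hard game as a mixture with any positive weights. We therefore ask the question for random games. To avoid an answer that depends on one chosen ensemble, we allow *every* Gaussian distribution that is invariant under relabeling. Our results are as follows.

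- Up to strategically irrelevant terms, every such game is a random potential game plus an independent random zero-sum game. It has one pair of weights for each order of interaction, from $1$ to $n$ (Theorem 3.1).
- One polynomial-time algorithm, which is not told the distribution, finds a profile of average regret at most $\varepsilon$ in all of these games (Theorem 6.2). Neither Gaussianity nor invariance can be dropped.
- For bounded order and fixed weights, it can be strengthened to return an $\varepsilon$-Nash equilibrium in the usual sense (Theorem A.1).
- More generally, consider a Gaussian polynomial system with exchangeable coordinates. Any symmetric condition that Brouwer's theorem guarantees can be met, can be met approximately in polynomial time (Theorem 5.1). No monotonicity, stability or weak coupling is assumed.

The idea is to study a sphere of instances, formed by mixing $K$ independent copies. By Brouwer's theorem, their solutions wrap around this sphere. Morse theory then yields a martingale that starts at the zero instance, spreads each step over $K-1$ orthogonal directions, and ends near a solution. We cannot compute this martingale. For large $K$, however, what such a step can accomplish depends only on the empirical distribution of the current state. We can therefore guess how that distribution evolves and reproduce the evolution with eigenvector computations.

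### 1.1 Related Work

Our starting point is the closing question of Kearns and Shi (2025). Hossain et al. (2026) solve a divisible version of their trading game using strong monotonicity, which our games lack. Potential games (Monderer and Shapley, 1996) and zero-sum polymatrix games (Cai and Daskalakis, 2011) are the classical extremes.

For random games, Bárány, Vempala and Vetta (2007) solve two-player games with independent payoffs by searching small supports. Statistical physics predicts chaotic learning over wide ranges of payoff correlation (Galla and Farmer, 2013). This includes a many-player mixture of symmetric and antisymmetric interactions (Garnier-Brun, Benzaquen and Bouchaud, 2024). We know of no published polynomial-time algorithm for general mixtures. Randomness alone should not be expected to give one, since PPAD is hard on average in the random oracle model (Fleming et al., 2026).

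Our algorithm builds on work on spin glasses. Descent by orthogonal Hessian steps and the uniform concentration argument are due to Subag (2018, 2021). Huang and Sellke (2023) combine these with gradually revealed disorder, and connect algorithms to densely branching trees. Montanari and Zhou (2024) and Huang, Sellke and Sun (2026) study which empirical distributions algorithms can reach in perceptron models. Montanari and Subag (2024) solve independent random homogeneous equations on a sphere. Our main new step is that a fixed point theorem *forces* the tree to exist, so there is no algorithmic threshold to compute.

That step also has precedents. The wrapping property is in the spirit of Browder (1960) and Kohlberg and Mertens (1986). Bounding topology through partial traces of a Hessian is standard in $p$-convex geometry (Harvey and Lawson, 2013), and martingales of prescribed rank appear in Soner and Touzi (2003).

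## 2 Model and Preliminaries

**Games.** There are $n$ players with $m\ge2$ actions each. Player $i$ receives payoff $P_i(a)$ at the pure profile $a$, and we extend $P_i$ to mixed profiles by expectation. A query returns the payoffs at one pure profile.

**Definition 2.1 (Unlabeled Gaussian Game).** A random game is an *unlabeled Gaussian game* if its payoffs are jointly Gaussian with mean zero and variance at most $1$, and its law is unchanged by permuting the players or the actions of any one player.

**Definition 2.2 (Regret).** The *regret* of player $i$ at a mixed profile $x$ is $\max_{a_i}P_i(a_i,x_{-i})-P_i(x)$. The profile is an *$\varepsilon$-Nash equilibrium* if every regret is at most $\varepsilon$. Its *average regret* is the mean of the $n$ regrets.

If the average regret is at most $\varepsilon^2$, then all but $\varepsilon n$ players have regret at most $\varepsilon$. Rubinstein's lower bound holds for this notion, for a small constant $\varepsilon$ and payoffs in $[0,1]$.

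**Fixed point problems.** Let $X=(\mathbb R^d)^n$, with
$$\langle x,y\rangle=\frac1n\sum_i x_i\cdot y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1n\sum_i|x_i|,\qquad \|x\|_\infty=\max_i|x_i|.$$
Let $Q=\{x:\|x\|_\infty\le1\}$. For a permutation $\pi$, write $x_\pi=(x_{\pi(i)})_i$.

**Definition 2.3 (Gaussian Field).** A *Gaussian field* with parameters $(d,R,\Lambda)$, where $R\ge1$, is a random map
$$U(x)=\sum_{j=0}^R n^{-j/2}\,W^{(j)}[x,\dots,x]$$
in which $W^{(j)}:X^j\to X$ is multilinear. The vector $W$ of all tensor entries is centered Gaussian with covariance at most $\Lambda I$. Its law is invariant under permuting the $n$ blocks simultaneously in all slots.

**Definition 2.4 (Brouwer Set).** A set $\mathcal Z\subseteq X\times X$ is a *Brouwer set* if it is invariant under $(x,u)\mapsto(x_\pi,u_\pi)$ and contains $\{(x,u):f(x,u)=x\}$ for some continuous $f:Q\times X\to Q$. We write
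$$\operatorname{err}(x,u)=\inf_{(x^*,u^*)\in\mathcal Z}\big(\|x-x^*\|_1+\|u-u^*\|_1\big).$$

By Brouwer's theorem, some $x\in Q$ has $\operatorname{err}(x,U(x))=0$.

**Conventions.** We count real arithmetic operations, allowing Gaussian samples and elementary functions, and we treat eigenvector computation as polynomial time. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, with the stated parameters fixed. We use two standard facts about a centered Gaussian vector $W$ with covariance at most $\Lambda I$.

- *Concentration.* If $F$ is $L$-Lipschitz, then $\Pr(|F(W)-\mathbb EF(W)|>t)\le2e^{-t^2/(2\Lambda L^2)}$.
- *Reverse hypercontractivity* (Borell, 1982; Mossel et al., 2006). Let $\tilde W=\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy and $0<\rho<1$. For $F,G\ge0$ and $p=1-\rho$, we have $\mathbb E[F(W)G(\tilde W)]\ge(\mathbb EF^p\cdot\mathbb EG^p)^{1/p}$.

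**Mixing instances.** Let $U_1,\dots,U_K$ be independent copies of a Gaussian field, where $K\le n$, and let $\mathbf W$ collect their coefficients. A *state* is a point $s=(\theta,x)$ of $\mathcal S=\mathbb R^K\times X$, with $|s|^2=|\theta|^2+\|x\|^2$. Put
$$\mathbf U(s)=\sum_{a=1}^K\theta_aU_a(x).$$
Let $\mathcal B$ be the convex set of all $\mathbf W$ such that $\|n^{-j/2}\sum_a\theta_aW_a^{(j)}[v_1,\dots,v_j]\|\le B$ for all $j$ and all unit $\theta,v_1,\dots,v_j$.

For fixed arguments, the inner product of this vector with a unit vector has variance at most $\Lambda/n$. A union bound over nets of size $e^{O(n)}$ gives $\Pr(\mathcal B)\ge1-e^{-n}$ for a constant $B=B(d,R,\Lambda)$. On $\mathcal B$, the map $\mathbf U$ and its derivatives are bounded on each ball about the origin, *independently of $K$ and $n$*. The case $K=1$ gives the same bounds for $U$.

## 3 A Decomposition of Gaussian Games

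Put $d=m-1$. Identify the actions with the vertices of a regular simplex $\Delta\subset\mathbb R^d$ that is centered at $0$ and has unit vertices. Identify a mixed strategy with its mean $x_i\in\Delta$. Every function on the vertices is uniquely affine, so
$$P_i(x)=\sum_{S\subseteq[n]}G_{i,S}\cdot x^{\otimes S},\qquad G_{i,S}=d^{|S|}\,\mathbb E_a\big[P_i(a)\,a^{\otimes S}\big].\tag{1}$$
Here $a$ is a uniform pure profile and $x^{\otimes S}=\bigotimes_{j\in S}x_j$. Terms with $i\notin S$ do not affect regrets.

**Theorem 3.1.** *For every unlabeled Gaussian game there are weights $\alpha_r,\beta_r\ge0$, with $\beta_1=0$, such that the tensors with $i\in S$ have the joint law of*
$$G_{i,S}=\binom{n-1}{r-1}^{-1/2}\Big(\alpha_r\,\bar g_S+\beta_r\,(g_{i,S}-\bar g_S)\Big),\qquad r=|S|.$$
*Here the $g_{i,S}$ are independent standard Gaussian tensors and $\bar g_S=\frac1r\sum_{j\in S}g_{j,S}$. The numbers $\rho_r=\alpha_r^2/r+\beta_r^2(1-1/r)$ satisfy $\sum_r\rho_r\le1$.*

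The $\alpha$ terms are shared by all members of $S$, so they form a potential game. The $\beta$ terms sum to zero over $S$, so they form a zero-sum game. The two parts are independent.

*Proof.* The group of action relabelings acts on the spaces $(\mathbb R^d)^{\otimes S}$ by absolutely irreducible, pairwise inequivalent representations. By Schur's lemma, $\operatorname{Cov}(G_{i,S},G_{j,S'})$ vanishes for $S\ne S'$ and equals $\Sigma^S_{ij}I$ for $S=S'$.

By player symmetry, the positive semidefinite matrix $(\Sigma^S_{ij})_{i,j\in S}$ depends only on $r$ and commutes with permutations. It is therefore a nonnegative combination of $\frac1r\mathbf 1\mathbf 1^\top$ and $I-\frac1r\mathbf 1\mathbf 1^\top$, which is the stated law. Finally, the terms with $i\in S$ and $|S|=r$ contribute $\rho_r$ to $\operatorname{Var}P_i(a)$. ∎

Define the field of the game by $U(x)_i=\nabla_{x_i}P_i(x)$. The regret of player $i$ is $\operatorname{reg}(x_i,U(x)_i)$, where
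$$\operatorname{reg}(y,u)=\max_{y'\in\Delta}(y'-y)\cdot u.$$
This function is $2$-Lipschitz in $u$ and $|u|$-Lipschitz in $y$. The projection $\operatorname{proj}_\Delta(u/\tau)$ maximizes $y\cdot u-\frac\tau2|y|^2$ over $\Delta$, so its regret against $u$ is at most $\tau/2$.

Let $U^{\le R}$ keep the terms with $|S|\le R$. Write its order-$r$ part as a tensor that is symmetric in its $j=r-1$ inputs. The covariance of that tensor is at most $\frac{n^j}{j!}\binom{n-1}{j}^{-1}\max(\alpha_r^2,\beta_r^2)\,I$, and $\max(\alpha_r^2,\beta_r^2)\le r\rho_r$. So for large $n$, $U^{\le R}$ is a Gaussian field with parameters $(d,R,2R)$.

If every player trembles slightly, the remaining terms are negligible.

**Lemma 3.2.** *Fix $\tau\in(0,1)$ and $R$. With high probability, every $x\in(1-\tau)\Delta^n$ satisfies*
$$\|U(x)\|\le C_m\tau^{-1/2},\qquad \|U(x)-U^{\le R}(x)\|\le C_m\tau^{-1/2}(1-\tau)^{R/2},$$
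*where $C_m$ depends only on $m$.*

*Proof.* By multilinearity it suffices to consider the $m^n$ points $x=(1-\tau)a$ with $a$ pure. The covariance of the order-$r$ tensors is dominated by that of independent entries of variance $r\rho_r/\binom{n-1}{r-1}$. Hence the order-$r$ part of $U(x)$ has covariance at most $r\rho_r(1-\tau)^{2(r-1)}I$.

Different orders are independent, and $r(1-\tau)^{r-1}\le1/\tau$. So the two vectors in the lemma have covariances at most $\tau^{-1}I$ and $\tau^{-1}(1-\tau)^RI$. Concentration and a union bound finish the proof. ∎

## 4 Trees of Fixed Points

This section is deterministic. Fix $K\ge2$, put $k=K-1$, and let $f$ be as in Definition 2.4. The solutions over the sphere of instances form the nonempty compact set
$$\mathcal M=\{(\theta,x):\ |\theta|=1,\ x\in Q,\ f(x,\mathbf U(\theta,x))=x\}.$$

**Definition 4.1 (Tree).** A *frame* is an orthonormal family $w_1,\dots,w_k$ in $\mathcal S$. A *tree of mesh $r_0$* is a finite rooted tree of states in which each internal node $s$ has the $2k$ children $s\pm rw_l$. The frame and the radius $r\in(0,r_0]$ may depend on the node. The *walk* of the tree starts at the root and moves to a uniformly random child until it reaches a leaf.

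The walk is a martingale. We will show that it can lead from the zero instance to $\mathcal M$. First we record the sense in which $\mathcal M$ wraps around the sphere.

**Lemma 4.2.** *The map $\mathcal M\to S^{K-1}$ given by $(\theta,x)\mapsto\theta$ is not homotopic to a constant.*

*Proof.* Suppose it is. By Borsuk's homotopy extension theorem, a null-homotopic map from a closed subset of a compact metric space into a sphere extends to the whole space. So our map extends to some $G:\{|\theta|\le1\}\times Q\to S^{K-1}$. By Brouwer's theorem, the map
$$(\theta,x)\mapsto\big(-G(\theta,x),\ f(x,\mathbf U(\theta,x))\big)$$
has a fixed point. This point has $|\theta|=1$, so it lies in $\mathcal M$. Then $\theta=-G(\theta,x)=-\theta$, a contradiction. ∎

**Theorem 4.3.** *For all $\varepsilon_0,r_0>0$ there is a tree of mesh $r_0$ whose root has $\theta=0$ and whose walk ends at expected distance less than $\varepsilon_0$ from $\mathcal M$.*

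*Proof.* Let $F(s)$ be the infimum of this expected distance over trees of mesh $r_0$ rooted at $s$, including the one-node tree. Then $F=0$ on $\mathcal M$. Translating trees shows that $F$ is $1$-Lipschitz, and Jensen's inequality gives $F(s)\ge|s|-2$. Attaching nearly optimal subtrees gives
$$F(s)\le\frac1{2k}\sum_{l=1}^k\big(F(s+rw_l)+F(s-rw_l)\big)\tag{2}$$
for every frame and every $r\le r_0$.

Suppose that $F\ge\varepsilon_0$ on $\{\theta=0\}$. Convolve $F$ with a smooth probability density of small support, obtaining $F_1$ with $|F_1-F|\le\varepsilon_0/10$. Convolution preserves (2). Letting $r\to0$ gives $\sum_lD^2F_1[w_l,w_l]\ge0$ for every frame. So the Hessian of $F_1$ has at most $k-1$ negative eigenvalues at every point.

By Sard's theorem, we may add an arbitrarily small linear function to $F_1$ to obtain a Morse function $F_2$ with the same Hessian. If the addition is small enough, then $F_2$ has compact sublevel sets, is at most $\varepsilon_0/5$ on $\mathcal M$, and is at least $4\varepsilon_0/5$ on $\{\theta=0\}$. Choose a regular value $c$ strictly between these bounds. The set $\Omega=\{F_2\le c\}$ contains $\mathcal M$ and avoids $\{\theta=0\}$.

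A compact regular sublevel set of a Morse function is homotopy equivalent to a CW complex with one $j$-cell for each critical point of index $j$ (Milnor, 1963, §3). For $\Omega$, this complex has dimension at most $k-1=K-2$. Every map from such a complex to $S^{K-1}$ is null-homotopic. Hence $\theta/|\theta|$ is null-homotopic on $\Omega$, and therefore on $\mathcal M$. This contradicts Lemma 4.2. ∎

## 5 Efficient Fixed Point Computation

**Theorem 5.1.** *Fix $d,R,\Lambda$ and $\varepsilon>0$. There is a randomized algorithm that takes the coefficients of a Gaussian field $U$, together with $O(n)$ independent samples from their law, and outputs a list of points of $Q$ in time $C(d,R,\Lambda,\varepsilon)\,n^{O(R)}$. For every Brouwer set, with high probability some listed $x$ has $\operatorname{err}(x,U(x))\le\varepsilon$. The failure probability tends to zero uniformly over fields and Brouwer sets.*

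We choose a small $\sigma$ in terms of $\varepsilon$, then a small $\delta$ in terms of $\sigma$, then a large $K$, and finally let $n$ be large. The letter $C$ denotes constants depending only on $(d,R,\Lambda)$, and $C_\sigma$ may also depend on $\sigma$. Neither depends on $\delta$, $K$ or $n$.

### 5.1 States with the Same Statistics

Let $y_i(s)=(x_i,\mathbf U(s)_i)\in\mathbb R^{2d}$. For a direction $w=(\eta,v)\in\mathcal S$, let $\dot y_i$ and $\ddot y_i$ be the first and second derivatives of $y_i$ at $s$ along $w$.

A *test* $\mathsf T$ consists of scalars $\lambda,\lambda'$, symmetric $2d\times2d$ matrices $H_i$, and vectors $g_i\in\mathbb R^{2d}$, all of norm at most $1$. The test $\mathsf T_\pi$ permutes the pairs $(H_i,g_i)$. Define
$$q_{s,\mathsf T}(w)=2\lambda|\eta|^2+2\lambda'\|v\|^2+\frac1n\sum_i\big(\dot y_i^\top H_i\dot y_i+g_i\cdot\ddot y_i\big),\qquad \ell(s,\mathsf T)=\min_{\text{frames}}\frac1k\sum_lq_{s,\mathsf T}(w_l).$$
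Thus $\ell$ measures the best second-order progress that one step of a tree can make on the test. Let $\mathcal D=\{|\theta|\le2,\ \|x\|_\infty\le2\}$.

**Lemma 5.2.** *For $K$ large, with high probability $\mathcal B$ holds and*
$$\big|\ell((\tilde\theta,x_\pi),\mathsf T_\pi)-\ell((\theta,x),\mathsf T)\big|\le\delta$$
*simultaneously for all $(\theta,x)\in\mathcal D$, all tests $\mathsf T$, all permutations $\pi$, and all $\tilde\theta$ with $|\tilde\theta|=|\theta|$.*

*Proof.* Fix $s$, $\mathsf T$ and a frame $w_l=(\eta_l,v_l)$. Differentiate $\frac1k\sum_lq_{s,\mathsf T}(w_l)$ with respect to $\mathbf W$ at a point of $\mathcal B$. By the product rule, the gradient is $1/(k\sqrt n)$ times a sum of at most $C$ tensors. Up to the order of slots, each has the form $\sum_la_l\otimes b_l$, where either $a_l=\eta_l$ for all $l$ or $a_l=v_l/\sqrt n$ for all $l$. Each $b_l$ has Euclidean norm at most $C$, because its factors are $\theta$ or vectors $p/\sqrt n$ with $\|p\|\le C$.

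The matrix with columns $a_l$ has operator norm at most $1$, by orthonormality. So each of these tensors has Euclidean norm at most $C\sqrt k$. Since $\mathcal B$ is convex, $\ell$ is $L$-Lipschitz in $\mathbf W$ on $\mathcal B$, with $L=C/\sqrt{kn}$.

Extend it to all $\mathbf W$ by $\hat\ell=\inf_{\mathbf W'\in\mathcal B}(\ell_{\mathbf W'}+L|\mathbf W-\mathbf W'|)$. By concentration,
$$\Pr\big(|\hat\ell-\mathbb E\hat\ell|>\delta/4\big)\le2e^{-kn\delta^2/C}.$$
On $\mathcal B$, $\ell$ is $C$-Lipschitz in $(s,\mathsf T)$, where distance is the largest change in any of $\theta,x_i,\lambda,\lambda',H_i,g_i$. The same is therefore true of $\hat\ell$ for every $\mathbf W$. The parameters have a $(\delta/C)$-net of size $(C/\delta)^{Cn}$. For large $k$, a union bound shows that with high probability $|\hat\ell-\mathbb E\hat\ell|\le\delta/2$ for all parameters.

Block permutations and orthogonal transformations of the $K$ copies are isometries that preserve $\mathcal B$ and the law of $\mathbf W$. So $\mathbb E\hat\ell$ takes the same value at the two arguments in the lemma. ∎

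Through Section 5.4 we assume the conclusion of Lemma 5.2.

### 5.2 Summarizing a Path

Let $\mathbb T=(\mathbb R/\sigma^{-1}\mathbb Z)^{2d}$, represented by the cube centered at $0$. Fix a probability density $\gamma$ on $\mathbb T$ that is an even, strictly positive trigonometric polynomial with $\int|\xi|^2\gamma(\xi)\,d\xi\le\sigma^2$. A Fejér kernel mixed with a little uniform density will do. Let $\sigma_0\le\sigma^2$ be the contribution of the first $d$ coordinates to this integral.

Let $H$ be the Sobolev space on $\mathbb T$ with inner product $\sum_{|\mathbf j|\le d+4}\int\partial^{\mathbf j}\psi\,\partial^{\mathbf j}\chi$. By the Sobolev embedding, $\|\psi\|_{C^3}\le C_\sigma\|\psi\|_H$. A finite signed measure $\mu$ thus belongs to the dual $H^*$. Its *representative* is the $\psi\in H$ with $\int\chi\,d\mu=\langle\chi,\psi\rangle_H$ for all $\chi\in H$. The Fourier coefficients of $\psi$ decay with exponent $2(d+4)$, so its first and second derivatives also lie in $H$.

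Our algorithm will carry a state $s$ and a small *offset* $z\in X$. Put $Y_i=y_i(s)+(0,z_i)$. In the Hilbert space $\mathcal H=\mathbb R^2\oplus H^*$, define the *summary* and the *smoothed summary* by
$$\Phi(s,z)=\Big(|\theta|^2,\ \|x\|^2,\ \frac1n\sum_i\delta_{Y_i}\Big),\qquad \bar\Phi(s)=\Big(|\theta|^2,\ \|x\|^2+\sigma_0,\ \frac1n\sum_i\gamma(\cdot-y_i(s))\Big).$$
Here $\delta_{Y_i}$ is a point mass on $\mathbb T$. For $|s|\le5$, pairing with unit vectors of $\mathcal H$ shows that
$$\|D\Phi\|,\ \|D^2\Phi\|\le C_\sigma,\qquad \|D^3\Phi\|\le C_\sigma\sqrt n,\tag{3}$$
and likewise for $\bar\Phi$. The last bound uses $\frac1n\sum_i|p_i|^3\le\sqrt n\,\|p\|^3$.

Let $\Pi$ be the orthogonal projection that keeps the two scalars and finitely many Fourier modes. We keep enough modes that $\Pi\bar\Phi=\bar\Phi$ and $\|\Phi-\Pi\Phi\|\le\delta$ everywhere. Its range $\mathcal H_0$ has dimension $J$, which is independent of $K$ and $n$.

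Because the tree branches in many directions, the smoothed summary of its walk has almost no noise.

**Lemma 5.3.** *For $K$ large, there are $T\le C$ and piecewise constant states $s_t\in\mathcal D$ and frames $(w_{t,l})_l$, for $t\in[0,T]$, with the following properties. The state $s_0$ has $\theta=0$, and $s_T$ is within $\delta$ of $\mathcal M$. For all $t$,*
$$\Big\|\bar\Phi(s_t)-\bar\Phi(s_0)-\int_0^tV_{t'}\,dt'\Big\|\le\delta,\qquad\text{where } V_t=\frac1{2k}\sum_lD^2\bar\Phi(s_t)[w_{t,l},w_{t,l}].$$

*Proof.* Apply Theorem 4.3 with $\varepsilon_0=\min(\delta,n^{-1/2})/10$ and a tiny mesh $r_0\le\varepsilon_0$. With probability at least $0.9$, the walk ends within $\delta$ of $\mathcal M$.

The distance from the walk to the convex hull of $\mathcal M$ is a submartingale. Stop the walk if this distance exceeds $5\varepsilon_0$. By Doob's inequality, this happens with probability at most $0.2$. The stopped walk stays within $n^{-1/2}$ of the hull, and hence in $\mathcal D$.

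Let a step of radius $r$ take time $r^2$. The expected duration of the stopped walk equals its expected squared displacement, which is bounded. So with probability at least $0.9$, the duration is at most $C$.

By (3), the increment of $\bar\Phi$ in one step has conditional mean $r^2V_t+O(C_\sigma\sqrt n\,r^3)$. Since $\gamma$ is a trigonometric polynomial, $D\bar\Phi$ has rank at most $C_\sigma$. Hence $\sum_l\|D\bar\Phi[w_l]\|^2\le C_\sigma$, and the increment has conditional second moment at most $C_\sigma r^2(1/k+r_0^2)$. For large $k$ and small $r_0$, Doob's inequality keeps the sum of the centered increments below $\delta/2$ throughout, with probability at least $0.9$.

Some outcome has all four good properties. Along it, the remaining errors total at most $C_\sigma\sqrt n\,r_0$, which is below $\delta/2$ for small $r_0$. ∎

We call $(s_t)$ the *reference path*. The algorithm never computes it.

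### 5.3 Imitating One Step

Fix a reference state $s'=s_t=(\theta',x')$, and put $y'_j=y_j(s')$. Suppose that $(s,z)$ satisfies $\|z\|\le1$ and that
$$E=\Phi(s,z)-\bar\Phi(s')=(\lambda,\lambda',\nu-\mu)$$
has norm at most $1$. Here $\nu$ is the empirical measure of the $Y_i$, and $\mu$ has density $\frac1n\sum_j\gamma(\cdot-y'_j)$. It follows that $|s|\le4$ and $\|Y\|,\|y'\|\le C$.

We match the coordinates of the two states using the weights
$$\omega_j(y)=\frac{\gamma(y-y'_j)}{\frac1n\sum_i\gamma(y-y'_i)}.$$
They satisfy $\frac1n\sum_j\omega_j=1$, $\int\omega_j\,d\mu=1$ and $\omega_j\ge1/C_\sigma$. Their derivatives up to order $d+5$ are at most $C_\sigma$. Averaging with these weights is a smoothed form of the Markovian projection of Gyöngy (1986).

**Lemma 5.4.** *There is a random permutation $\pi$ such that*

*(a) $|n\Pr(\pi(i)=j)-\omega_j(Y_i)|\le C_\sigma\|E\|$ for all $i,j$;*

*(b) $\mathbb E\big[\|Y-y'_\pi\|_1+\|x-x'_\pi\|^2\big]\le C\sigma+C_\sigma\|E\|$.*

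*Proof.* The matrix with entries $\omega_j(Y_i)/n$ has row sums $1$. Its column sums $c_j=\int\omega_j\,d\nu$ average to $1$ and satisfy $|c_j-1|\le\alpha:=C_\sigma\|E\|$. Hence
$$p_{ij}=\frac1n\Big(\frac{\omega_j(Y_i)}{1+\alpha}+1-\frac{c_j}{1+\alpha}\Big)$$
is doubly stochastic. By Birkhoff's theorem, some random permutation has $\Pr(\pi(i)=j)=p_{ij}$. This proves (a).

Let $\varrho$ be a smooth function on $\mathbb T$ that is within $\sigma$ of the distance to $0$. Using (a), and then replacing $\nu$ by $\mu$, we get
$$\mathbb E\,\frac1n\sum_i\varrho(Y_i-y'_{\pi(i)})\le\frac1n\sum_j\int\omega_j\,\varrho(\cdot-y'_j)\,d\mu+C_\sigma\|E\|\le2\sigma+C_\sigma\|E\|.$$
For any two points, $|y-y'|\le\operatorname{dist}_{\mathbb T}(y,y')+2\sigma|y-y'|^2$. Since $\|Y\|,\|y'\|\le C$, this bounds the first term in (b). For the second,
$$\|x-x'_\pi\|^2=\|x\|^2-\|x'\|^2+2\langle x'_\pi,x'_\pi-x\rangle\le\sigma^2+\|E\|+4\|x-x'_\pi\|_1.\qquad∎$$

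The following form of Gårding's inequality will stop errors from compounding too quickly.

**Lemma 5.5.** *Let $\psi$ be the representative of $\nu-\mu$. For all $a,b\in\mathbb R^{2d}$ and all $j$,*
$$\int\omega_j\,(\partial_a^2\psi+\partial_b\psi)\,d(\nu-\mu)\le C_\sigma(|a|^2+|b|)\,\|\psi\|_H^2.$$

*Proof.* The left side equals $\langle\omega_j(\partial_a^2\psi+\partial_b\psi),\psi\rangle_H$. We bound the two terms separately, so we may take $|a|=|b|=1$. Put $\chi=\partial_a\psi$. Integration by parts gives
$$\langle\omega_j\partial_a\chi,\psi\rangle_H=-\langle\omega_j\chi,\chi\rangle_H-\langle(\partial_a\omega_j)\chi,\psi\rangle_H.$$
Expand the first inner product on the right by the Leibniz rule. The terms in which $\omega_j$ is not differentiated sum to at least $\|\chi\|_H^2/C_\sigma$. In every other term, one copy of $\chi$ carries at most $d+3$ derivatives and is controlled by $\|\psi\|_H$. So the display is at most
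$$-\|\chi\|_H^2/C_\sigma+C_\sigma\|\chi\|_H\|\psi\|_H\le C_\sigma\|\psi\|_H^2.$$
In $\langle\omega_j\partial_b\psi,\psi\rangle_H$, the terms in which $\omega_j$ is not differentiated equal $-\frac12\int(\partial_b\omega_j)(\partial^{\mathbf j}\psi)^2$. All other terms put at most $d+4$ derivatives on each copy of $\psi$. Both kinds are at most $C_\sigma\|\psi\|_H^2$. ∎

**Definition 5.6 (Move).** Let $C_0=C_0(d,R,\Lambda)$ be a large constant. A *move* at $(s,z)$ is a triple $(w,e,b)\in\mathcal S\times X\times X$ satisfying
$$D\Pi\Phi[(w,e)]=0,\qquad\langle z,e\rangle=0,\qquad |w|^2+\frac{\|e\|^2}{C_0\sigma}\le2,\qquad\|b\|^2\le C_0\sigma.$$
The *velocity* of a triple is $A=\frac12\big(D^2\Phi[(w,e),(w,e)]+D\Phi[(0,b)]\big)$.

**Lemma 5.7.** *There is $\zeta>0$, depending only on $\sigma$ and $(d,R,\Lambda)$, such that for $K$ large the following holds. If $\|E\|\le\zeta$, then some move satisfies*
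$$\langle E,A\rangle\le\langle E,V_t\rangle+C_\sigma\|E\|^2+\delta.$$

*Proof.* Let $\psi$ be as in Lemma 5.5, so that $\|\psi\|_H\le\|E\|$. For small $\zeta$, the data $\lambda$, $\lambda'$, $H_i=\nabla^2\psi(Y_i)$ and $g_i=\nabla\psi(Y_i)$ form a test $\mathsf T$. We also take $\zeta$ so small that the bound in Lemma 5.4(b) is at most $C\sigma$.

Let $w_l=(\eta_l,v_l)$ be the reference frame. Let $\dot y_{j,l}$ and $\ddot y_{j,l}$ be the derivatives of $y_j$ at $s'$ along $w_l$. Put
$$\mathcal L_j=\frac1k\sum_l\big(\partial^2_{\dot y_{j,l}}+\partial_{\ddot y_{j,l}}\big),\qquad c=\frac2k\sum_l\big(\lambda|\eta_l|^2+\lambda'\|v_l\|^2\big).$$
The average of $|\dot y_{j,l}|^2+|\ddot y_{j,l}|$ over $j$ and $l$ is at most $C$. Differentiating $\langle E,\bar\Phi\rangle$ with $E$ held fixed gives
$$2\langle E,V_t\rangle=c+\frac1n\sum_j\int\omega_j\,\mathcal L_j\psi\,d\mu.$$

Draw $\pi$ from Lemma 5.4. Let $\tilde s=(\tilde\theta,x'_\pi)$, where $\tilde\theta$ is a vector of length $|\theta'|$ nearest to $\theta$. Apply Lemma 5.2, and then use the reference frame as a candidate in the minimum:
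$$\ell(\tilde s,\mathsf T)\le\ell(s',\mathsf T_{\pi^{-1}})+\delta\le c+\frac1n\sum_i\mathcal L_{\pi(i)}\psi(Y_i)+\delta.$$
Take expectations using Lemma 5.4(a), and then apply Lemma 5.5:
$$\mathbb E\,\ell(\tilde s,\mathsf T)\le c+\frac1n\sum_j\int\omega_j\mathcal L_j\psi\,d\nu+C_\sigma\|E\|^2+\delta\le2\langle E,V_t\rangle+C_\sigma\|E\|^2+\delta.\tag{4}$$

We now use the offset to transfer good directions from $\tilde s$ to $s$. For a direction $w$, set
$$e=\big(D\mathbf U(\tilde s)-D\mathbf U(s)\big)[w],\qquad b=\big(D^2\mathbf U(\tilde s)-D^2\mathbf U(s)\big)[w,w].$$
By the chain rule, the triple $(w,e,b)$ has $2\langle E,A\rangle=q_{\tilde s,\mathsf T}(w)$ exactly. For $|w|\le1$, both $\|e\|^2$ and $\|b\|^2$ are at most $C|\tilde s-s|^2$. Since $|\tilde\theta-\theta|^2\le|\lambda|$, Lemma 5.4(b) bounds the expectation of this quantity by $C_0\sigma$.

For each $\pi$, take a frame attaining $\ell(\tilde s,\mathsf T)$. Rotating it within its span does not change the average of $q_{\tilde s,\mathsf T}$. Since $e$ is linear in $w$, we can rotate it so that all but $J+1$ of its vectors satisfy the linear conditions of Definition 5.6. Replace the exceptional vectors by $0$. This changes the average by at most $C(J+1)/k\le\delta$.

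Now draw $\pi$ and a uniformly random one of these $k$ vectors. The resulting triple always satisfies the linear conditions, and it satisfies the two norm conditions in expectation. By (4), its expected value of $\langle E,A\rangle$ obeys the claimed bound.

Finally, $\langle E,A\rangle$ is a quadratic form in $(w,e)$ plus a linear form in $b$. By homogeneity for the first and Jensen's inequality for the second, its minimum over moves is at most this expected value. ∎

### 5.4 Following a Plan

A *plan* consists of a curve and a starting point.

- The curve $\Gamma:[0,T']\to\mathcal H_0$ has duration $T'\le C$, a multiple of $\delta$. It is linear on each *epoch* $[j\delta,(j+1)\delta]$. Its values at multiples of $\delta$ lie in a fixed $\delta^2$-net of the ball of radius $C_\sigma$.
- The starting point is a sorted list of $n$ pairs $(x_i,z_i)$ from the grid $\delta\mathbb Z^{2d}$, within a ball of radius $C_\sigma$. If the ball contains $N$ grid points, each nonzero point is used a multiple of $\lceil\delta n/N\rceil$ times.

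The number of plans is bounded independently of $n$, so we can try them all.

> **Algorithm 1: Following a plan**
>
> **Input:** coefficients $\mathbf W$ and a plan $(\Gamma,x,z)$.
>
> 1. Set $s=(0,x)$ and $h=\delta/n^2$.
> 2. For $t=0,h,\dots,T'-h$:
>    - Let $E_t=\Pi\Phi(s,z)-\Gamma(t)$.
>    - Find a move $(w,e,b)$ minimizing $\langle E_t,A\rangle$.
>    - Update $s\leftarrow s+\sqrt h\,w$ and $z\leftarrow z+\sqrt h\,e+\frac h2b$.
> 3. Write $s=(\theta,x)$. Return a unit vector nearest to $\theta$ and the point of $Q$ nearest to $x$.

Finding $(w,e)$ is a smallest-eigenvector problem on a subspace, and finding $b$ means minimizing a linear function on a ball. So the running time is $n^{O(R)}$.

**Theorem 5.8.** *For some plan, Algorithm 1 returns $(\theta,x)$ with $\operatorname{err}(x,\mathbf U(\theta,x))\le C\sqrt\sigma$.*

*Proof.* Let $T'=\delta\lfloor T/\delta\rfloor$. Obtain $\Gamma$ by rounding $\bar\Phi(s_0)+\int_0^tV_{t'}\,dt'$ to the net at multiples of $\delta$. Since $\|V_t\|\le C_\sigma$, Lemma 5.3 gives
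$$\|\Gamma(t)-\bar\Phi(s_{t'})\|\le C_\sigma\delta\qquad\text{whenever }|t-t'|\le\delta.\tag{5}$$
On each epoch, the slope $\dot\Gamma$ is within $2\delta$ of the average of $V$.

For the starting point, note that $\mathbf U=0$ when $\theta=0$. The summary then depends only on the multiset of pairs $(x_i,z_i)$. Draw $\xi_i$ independently from $\gamma$, and set $(x_i,z_i)=y_i(s_0)+\xi_i$. The resulting summary has mean $\bar\Phi(s_0)$ and variance at most $C_\sigma/n$. So some outcome has summary within $\delta$ of $\bar\Phi(s_0)$ and has $\|z\|\le2\sigma$.

Round these points to the grid, and move at most $\delta n$ of them to the origin to correct the multiplicities. This gives an allowed starting point with $\|E_0\|\le C_\sigma\delta$ and $\|z\|\le C\sigma$.

The offset stays small. Since $\langle z,e\rangle=0$, a step raises $\|z\|^2$ to at most $(1+h)\|z\|^2+Ch\sigma$. Hence $\|z\|^2\le C\sigma\le1$ throughout.

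We next show by induction that $\|E_t\|\le\zeta/2$. Suppose this holds up to time $t$. Moves satisfy $D\Pi\Phi[(w,e)]=0$, so by (3) the next step changes $\Pi\Phi$ by $h\Pi A+O(C_\sigma\sqrt n\,h^{3/2})$. For large $n$, this gives
$$\|E_{t+h}\|^2\le\|E_t\|^2+2h\langle E_t,A-\dot\Gamma\rangle+C_\sigma\delta h.$$
Some $t'$ in the current epoch has $\langle E_t,V_{t'}\rangle\le\langle E_t,\dot\Gamma\rangle+2\delta$. By (5), the vector $E=\Phi(s,z)-\bar\Phi(s_{t'})$ is within $C_\sigma\delta$ of $E_t$, so Lemma 5.7 applies to it. All velocities of moves have norm at most $C_\sigma$. The chosen move therefore has $\langle E_t,A-\dot\Gamma\rangle\le C_\sigma(\|E_t\|^2+\delta)$, and
$$\|E_{t+h}\|^2\le(1+C_\sigma h)\|E_t\|^2+C_\sigma\delta h.$$
Iterating gives $\|E_{t+h}\|^2\le C_\sigma e^{C_\sigma T}\delta$. This is at most $\zeta^2/4$ for small $\delta$, which completes the induction.

At the end, (5) gives $\|\Phi(s,z)-\bar\Phi(s_T)\|\le\zeta$. Write $s_T=(\theta',x')$. By Lemma 5.4(b), some $\pi$ has
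$$\|Y-y(s_T)_\pi\|_1+\|x-x'_\pi\|^2\le C\sigma.$$
The state $s_T$ is within $\delta$ of some $s^*\in\mathcal M$, and $y(s^*)_\pi$ is a pair $(x^*,u^*)\in\mathcal Z$ with $x^*\in Q$. Removing the offset, we obtain
$$\big||\theta|-1\big|+\|x-x^*\|+\|\mathbf U(\theta,x)-u^*\|_1\le C\sqrt\sigma.$$
The last line of the algorithm moves $s$, and hence $\mathbf U(s)$, by at most $C\sqrt\sigma$. ∎

### 5.5 Solving the Given Instance

Algorithm 1 solves a mixture of its own choosing. It remains to make it solve ours.

*Proof of Theorem 5.1.* A *trial* on $U$ sets $U_1=U$ and takes fresh copies $U_2,\dots,U_K$. It draws a uniformly random orthogonal $K\times K$ matrix $O$, and runs Algorithm 1 with every plan on the fields $U'_a=\sum_bO_{ab}U_b$. It lists all the returned points $x$.

The $U'_a$ are independent copies of $U$, and they are jointly independent of $O$. With high probability, some returned pair $(\theta,x)$ satisfies Theorem 5.8. Take the first such pair. Its $\theta$ is a function of the $U'_a$, so $O^\top\theta$ is uniform on the sphere.

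With probability bounded below independently of $n$, the vector $O^\top\theta$ is within $\sigma$ of $(1,0,\dots,0)$. In that case $\|\sum_a\theta_aU'_a(x)-U(x)\|\le C\sigma$, so $\operatorname{err}(x,U(x))\le C\sqrt\sigma$. Let $G(W)$ be the probability, given $W$, that a trial lists a point satisfying this last bound. We have shown that $\mathbb EG\ge c$ for some $c>0$ independent of $n$.

Our algorithm runs $n$ trials, each on a fresh perturbation $\tilde W=(\cos\sigma)W+(\sin\sigma)W'$. Let $\mathcal N$ be the set of $W$ for which $\mathbb E[G(\tilde W)\mid W]\le n^{-1/2}$. Apply reverse hypercontractivity with $p=1-\cos\sigma$, noting that $G^p\ge G$:
$$n^{-1/2}\ge\mathbb E\big[\mathbf 1_{\mathcal N}(W)\,G(\tilde W)\big]\ge\big(c\Pr(\mathcal N)\big)^{1/p}.$$
So $\Pr(\mathcal N)\to0$. Outside $\mathcal N$, all $n$ trials fail with probability at most $e^{-\sqrt n}$.

With high probability, every perturbed field is within $C\sigma$ of $U$ throughout $Q$. A successful trial therefore lists a point with $\operatorname{err}(x,U(x))\le C\sqrt\sigma\le\varepsilon$. ∎

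## 6 Efficient Equilibria Computation in Gaussian Games

We apply Theorem 5.1 to smoothed best responses. A map $\phi$ on $\mathbb R^d$ acts on $X$ block by block.

**Corollary 6.1.** *Fix a computable Lipschitz map $\phi$ from $\mathbb R^d$ to its unit ball. In the setting of Theorem 5.1, one can compute in polynomial time a vector $u$ with $\|U(\phi(u))-u\|\le\varepsilon$, with high probability.*

*Proof.* The set $\mathcal Z=\{(\phi(u),u):u\in X\}$ is a Brouwer set. For $x\in Q$ and $u=U(x)$, the derivative bound on $U$ gives
$$\|U(\phi(u))-u\|^2\le C\|\phi(u)-x\|^2\le2C\|\phi(u)-x\|_1\le2C(1+\operatorname{Lip}\phi)\operatorname{err}(x,u).$$
Apply Theorem 5.1 with a small enough error, and keep the best candidate. ∎

**Theorem 6.2.** *For every $m\ge2$ and $\varepsilon>0$, there is a randomized algorithm that uses $n^{C(m,\varepsilon)}$ time and payoff queries and has the following property. On every unlabeled Gaussian game, with high probability it returns a mixed profile of average regret at most $\varepsilon$. The algorithm is not given the distribution, and its failure probability tends to zero uniformly over distributions.*

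*Proof.* Fix a small $\tau$, and choose $R$ so that the second bound in Lemma 3.2 is at most $\tau$. Let $W$ be the coefficient vector of $U^{\le R}$.

First we learn $W$. Estimate the expectations in (1), for $i\in S$ and $|S|\le R$, from $n^{3R}$ uniformly random queries. Since $\mathbb EP_i(a)^2\le1$, the resulting estimate $\hat W$ has $\mathbb E|\hat W-W|^2=O(n^{-R})$.

Next we remove the estimation error. Let $W'$ be the coefficient vector built in the same way from independent tensors $G_{i,S}=\binom{n-1}{r-1}^{-1/2}g_{i,S}$. Its covariance is at least the identity on a subspace containing both $W$ and $\hat W$. For a small constant $\varsigma>0$, put $\tilde W=\hat W+\varsigma W'$.

Given the game and the queries, the law of $\tilde W$ is within total variation distance $|\hat W-W|/\varsigma$ of the law of $W+\varsigma W'$. At a cost of $o(1)$ in probability, we may therefore assume that $\tilde W=W+\varsigma W'$. Its field $\tilde U$ is then a Gaussian field. We choose $\varsigma$ so that, with high probability, $\|\tilde U-U^{\le R}\|\le\tau$ on $Q$.

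We also need samples from the law of $\tilde W$. This law is determined by the squared weights $\alpha_r^2+\varsigma^2$ and $\beta_r^2+\varsigma^2$ for $r\le R$, which lie in $[\varsigma^2,R+1]$. Try all values on a grid of mesh $n^{-2R}$. For the nearest guess, the $O(n)$ required samples are jointly within total variation distance $O(\sqrt{n^{R+1}}\,n^{-2R})=o(1)$ of true samples.

Now let $\phi(u)=(1-\tau)\operatorname{proj}_\Delta(u/\tau)$, so that $\operatorname{reg}(\phi(u),u)\le\tau(1+|u|)$. Run Corollary 6.1 on $\tilde U$ for every guess, and keep the best result. With high probability, we obtain $u$ and $x=\phi(u)$ with $\|\tilde U(x)-u\|\le\tau$.

Since $x\in(1-\tau)\Delta^n$, Lemma 3.2 gives $\|U(x)-u\|\le3\tau$ and $\|u\|\le C_m\tau^{-1/2}+3\tau$. The average regret of $x$ is at most
$$\tau(1+\|u\|)+2\|U(x)-u\|\le C_m\sqrt\tau+10\tau.$$
This is at most $\varepsilon$ for small $\tau$. ∎

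Both hypotheses are needed. Randomly relabeling a worst-case game produces an invariant distribution that is not Gaussian. Multiplying a worst-case game by one standard Gaussian produces a Gaussian distribution that is not invariant, and the multiplier exceeds $1$ with constant probability. Extending Theorem 6.2 to either class would contradict Rubinstein's lower bound.

**Example 6.3 (Trading with cross-impact).** Let $\mathcal A$ be a fixed finite set of trading schedules in the model of Kearns and Shi. A schedule holds $a(t)$ shares at time $t$ and trades $a'(t)=a(t)-a(t-1)$. Put
$$M(a,b)=\sum_ta'(t)\big(b'(t)+\kappa\,b(t-1)\big).$$
Suppose each trader builds a position in a different asset, and trader $i$ pays
$$M(a_i,a_i)+\sum_{j\ne i}Z_{ij}M(a_i,a_j).$$
The cross-impact coefficients $Z_{ij}=Z_{ji}$ are independent $N(0,g^2/n)$ variables for $i<j$.

Represent mixed strategies in the probability simplex of $\mathbb R^{\mathcal A}$. Then $U(x)_i=-\sum_{j\ne i}Z_{ij}Mx_j$ is a Gaussian field. Apply Corollary 6.1 with $\phi(u)$ the projection of $(u-\operatorname{diag}M)/\tau$ onto the simplex. For every fixed $\kappa$, $g$ and $\varepsilon$, this computes a profile of average regret at most $\varepsilon$ in polynomial time, with high probability.

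In Appendix A we pass from average regret to a guarantee for every player.

## 7 Limitations and Future Work

Our algorithms are polynomial only for fixed accuracy, and the enumeration of plans makes the constants impractical. Whether the dependence on $1/\varepsilon$ can be polynomial is open. The guarantee for every player is proved only for bounded order and fixed weights.

The algorithms are centralized, so they do not show that natural learning dynamics converge. They also do not apply to the deterministic single-asset trading game.

Finally, Theorem 4.3 uses no randomness and holds for every continuous family of fixed point problems. It would be interesting to follow its trees in other ensembles, particularly games on sparse random graphs.

## Appendix A: Small Regret for Every Player

**Theorem A.1.** *Fix $m$, $R$, $\varepsilon>0$ and weights $(\alpha_r,\beta_r)_{r\le R}$ as in Theorem 3.1, with all higher weights zero. Given the tensors $G_{i,S}$, a randomized algorithm returns an $\varepsilon$-Nash equilibrium with high probability. It runs in time $Cn^{O(R)}$, where $C$ depends on the fixed parameters.*

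The idea is to solve a slightly noisy copy of the game. The unused randomness then lets us correct the few large errors by moving many players very slightly. The key estimate is in the style of Kashin (1977).

*Proof.* If $\rho_1=0$, then $U(0)=0$ and the uniform profile is an exact equilibrium. If $\rho_r=0$ for all $r\ge2$, then $U$ is constant and each player simply best responds. So assume that $\rho_1>0$ and that $\rho_r>0$ for some $r\ge2$.

Let $\tau=\min(\varepsilon,1)/7$ and
$$\phi(u)=\Big(1-\frac{\tau}{1+|u|}\Big)\operatorname{proj}_\Delta(u/\tau).$$
This map is Lipschitz, and $\operatorname{reg}(\phi(u),u)\le2\tau$ for all $u$. Let $a>0$ be a small constant. Below, $c$ and $C$ may depend on the fixed parameters, but not on $a$ or $n$. All estimates hold with high probability.

**A starting point.** With an independent copy $U'$, put
$$\tilde U=(\cos a)U+(\sin a)U',\qquad U''=(\sin a)U-(\cos a)U'.$$
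These fields are independent, and $U=(\cos a)\tilde U+(\sin a)U''$. Corollary 6.1, applied to $\tilde U$, gives $u$ and $x=\phi(u)$ with $\|\tilde U(x)-u\|\le a^8$. Condition on $\tilde U$ and $u$, which leaves the law of $U''$ unchanged.

Since $\|u\|\le C$, there is a set $I$ of at least $3n/4$ players with $|u_i|\le C$. For these players, $x_i$ is at distance at least $c$ from the boundary of $\Delta$.

We also have $\|x\|\ge c$. Indeed, $\|\phi(\tilde U(0))\|\ge c$ by the law of large numbers, because $\rho_1>0$, while the Lipschitz bounds give $\|\phi(\tilde U(0))-x\|\le C(\|x\|+a^8)$.

Let $\bar u_i$ be $(\cos a)u_i$ plus the projection of $(\sin a)U''(x)_i$ onto the ball of radius $\tau$. The part removed by this projection has expected squared length at most $e^{-c/a^2}$. By concentration, $\|\bar u-U(x)\|\le a^7$.

**A bound on the Jacobian.** Let $\mathsf J=DU(x)$. We claim that every $\lambda\in X$ satisfies
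$$\|\lambda\|_1+\|(\mathsf J^\top\lambda)_I\|_1\ge a^3\|\lambda\|,\tag{6}$$
where the subscript sets the blocks outside $I$ to zero.

It suffices to consider $\|\lambda\|=1$ and $\|\lambda\|_1<a^3$. At most $a^2n$ blocks have $|\lambda_i|>a$, and the other blocks together have norm at most $a^2$. So $\lambda$ is within $2a^2$ of a fixed net of vectors that have norm in $[\frac12,1]$ and at most $a^2n$ nonzero blocks. The net has size at most $\exp(Ca^2\log(1/a)\,n)$.

Fix $\lambda$ in the net, with support $N$. Then $\mathsf J^\top\lambda$ is a fixed vector plus $(\sin a)Z$, where $Z=DU''(x)^\top\lambda$ is centered Gaussian with covariance of operator norm at most $C$. Different sets $S$ contribute independently to $Z$. For $j\notin N$, keep only the sets of size $r$ that contain $j$ and meet $N$ exactly once. This shows that each coordinate of $Z_j$ has variance at least
$$\rho_r\binom{n-1}{r-1}^{-1}\sum_{i\in N}|\lambda_i|^2\sum_{\substack{S'\subseteq[n]\setminus(N\cup\{j\})\\|S'|=r-2}}\ \prod_{l\in S'}|x_l|^2\ \ge\ c.$$
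The last step holds because at least $cn$ players have $|x_l|\ge c$, and $a$ is small.

Hence $\mathbb E\|Z_I\|_1\ge c$. By symmetry and convexity, adding a fixed vector cannot lower this expectation. Concentration gives $\|(\mathsf J^\top\lambda)_I\|_1\ge ca$, except with probability $2e^{-cn}$. For small $a$, we may take a union bound over the net. Passing from the net to a general $\lambda$ costs at most $Ca^2$, which proves (6).

**Correcting the errors.** The left side of (6) is the support function of the convex set
$$\{\mathsf Jv+\xi:\ v\text{ is supported on }I,\ \|v\|_\infty\le1,\ \|\xi\|_\infty\le1\}.$$
This set therefore contains the ball of radius $a^3$. Given any $b\in X$, approximate convex minimization finds in polynomial time a decomposition
$$b=\mathsf Jv+\xi,\qquad v\text{ supported on }I,\qquad\|v\|_\infty,\ \|\xi\|_\infty\le2a^{-3}\|b\|.$$

Start from $x^0=x$. At step $t$, decompose
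$$b^t=\bar u-U(x^t)-\sum_{t'<t}\xi^{t'}$$
as $\mathsf Jv^t+\xi^t$, and set $x^{t+1}=x^t+v^t$. We show by induction that $\|b^t\|\le2^{-t}a^7$. If this holds up to step $t$, then the iterates up to $x^{t+1}$ are within $4a^4$ of $x$ in $\|\cdot\|_\infty$. The bound on $D^2U$ then gives
$$\|b^{t+1}\|=\big\|U(x^{t+1})-U(x^t)-\mathsf Jv^t\big\|\le Ca^4\|v^t\|\le Ca\|b^t\|\le\tfrac12\|b^t\|.$$

Stop at $t=\lceil\log_2n\rceil$, when $\|b^t\|_\infty\le\sqrt n\,\|b^t\|\le a^7$. Only players in $I$ have moved, each by at most $4a^4$, so $x^t\in\Delta^n$. Every player has
$$|U(x^t)_i-(\cos a)u_i|\le\tau+5a^4\le2\tau.$$
The regret of player $i$ is therefore at most
$$\operatorname{reg}(x_i,u_i)+|x_i^t-x_i|\,|u_i|+4\tau\le6\tau+Ca^4\le\varepsilon.\qquad∎$$
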